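# Optimal Multifidelity Likelihood-Free Posterior Sampling by Rejection with Negative Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Multifidelity methods speed up likelihood-free Bayesian inference by correcting many cheap simulations with a few expensive ones. The corrections create negative weights, so these methods estimate posterior expectations but do not return draws from the posterior. We show that the savings can be kept while producing $n$ unweighted points whose joint distribution approaches, in total variation, that of $n$ independent high-fidelity posterior draws. The construction is a rejection sampler whose acceptance probabilities may be negative or greater than one. For a hierarchy of any number of models, we find the exact asymptotic cost per draw, minimised over all algorithms, and give an adaptive algorithm that attains it. This cost can be far below that of one high-fidelity simulation. We also locate the accuracy at which the savings disappear. For $d$ parameters and a positive likelihood of smoothness $s>d/2$, the optimal cost is attained with error $n^{1/2-s/d}$, up to a logarithmic factor. If the error must be of smaller order than $n^{1/2-s/d}$, or if $s\le d/2$, no algorithm can guarantee fewer high-fidelity simulations per draw than ordinary rejection sampling, however good the cheap models are.

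## 1 Introduction

Many stochastic models in the sciences can be simulated but have no tractable likelihood. Their parameters are inferred by comparing simulations with data, and the simulations usually account for most of the cost. Cheaper approximate models are often available, but using one in place of the model of interest changes the posterior.

Prescott and Baker (2020) removed this bias for approximate Bayesian computation (ABC). They accept or reject each proposal using a low-fidelity model, and correct a random subset of the decisions using the high-fidelity model. Prescott, Warne and Baker (2021) extended the method to general likelihood-free weightings. Within a family of two-model estimators, they minimised the product of cost and mean squared error for one posterior expectation. They also proposed an adaptive implementation, supported by numerical experiments, and left open the use of several low-fidelity models.

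These savings change the nature of the output. Rejection ABC returns independent draws, which can be passed to any later analysis. A multifidelity algorithm returns a signed measure, which cannot be resampled and needs special treatment within sequential Monte Carlo (Prescott and Baker, 2021). It is natural to ask whether cheap models can reduce the cost of the draws themselves and, if so, by how much.

Existing ways of handling negative weights do not answer this question. Lazy ABC (Prangle, 2016), delayed acceptance (Everitt and Rowińska, 2021) and pre-filtering (Cao et al., 2026) use the cheap model for screening, and still run the expensive model for every retained proposal. Sign-corrected Markov chain methods keep the signs in their output (Lyne et al., 2015), and there are general obstructions to making unbiased estimators non-negative (Jacob and Thiery, 2015). Multifidelity neural methods sample from a fitted approximation (Krouglova et al., 2025). The closest constructions we know come from particle physics, where negative weights are cancelled against nearby positive ones (Nachman and Thaler, 2020; Andersen and Maier, 2022). They aim to preserve means, and in some cases variances, rather than the joint distribution of an independent sample.

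We use the criterion of sample amplification (Axelrod et al., 2020, 2024): the whole output must be close in total variation to an independent sample. This is a comparison of experiments in Le Cam's sense, and the smoothness threshold $d/2$ is familiar from that theory (Nussbaum, 1996; Brown and Zhang, 1998; Reiß, 2008). Here the distribution of the weights is unknown, the algorithm chooses its own simulations, and the object of interest is the cost per draw.

In this paper, we determine that cost. The main tool is a way to carry out rejection sampling with signed acceptance probabilities. It needs smoothness of the likelihood but no model for the distribution of the weights, and it turns effective samples into independent ones. We complement it with two lower bounds that hold for every adaptive algorithm.

### 1.1 Outline

Section 2 defines the sampling problem. Section 3 introduces weightings for a hierarchy of models and states the main result, Theorem 5. Section 4 develops signed rejection sampling and an adaptive allocation of simulations. Section 5 applies the results to multifidelity ABC for an enzyme network, and Section 6 discusses their limits. The longer proofs are in Appendix A.

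## 2 Likelihood-free inference

We take the prior to be uniform on $\Theta=[0,1]^d$. Other priors can be treated by reparametrisation, in which case our smoothness assumption refers to the new coordinates.

### 2.1 A hierarchy of models

A *model* $f=(f_1,\dots,f_K)$ consists of $K$ simulators with Euclidean outputs, of which the last is the high-fidelity simulator. Write $x_0=\theta$ and $x_k=(\theta,y_1,\dots,y_k)$, and call $x_k$ a *record*. Simulator $k$ extends a record by drawing
$$y_k\sim f_k(\cdot\mid x_{k-1})$$
at cost $c_k(x_{k-1})$. The dependence on earlier outputs allows arbitrary coupling between fidelities. The costs are fixed measurable functions with values in an interval $[c_-,c_+]\subset(0,\infty)$.

The high-fidelity likelihood-free weighting is a known function $\omega=\omega(y_K)\in[0,1]$ that takes each of the values $0$ and $1$ somewhere. For ABC it indicates whether the simulated data lie within the tolerance. Any other bounded non-negative weighting can be rescaled and appended to $y_K$. The likelihood, normalising constant and posterior density are
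$$L(\theta)=\mathbf E(\omega\mid\theta),\qquad Z=\int_\Theta L,\qquad \pi_f=L/Z .$$

Fix $s,H,\ell>0$. Let $\mathcal F$ be the class of all models such that
$$\|L\|_{C^s}\le H,\qquad \min L\ge \ell,$$
where $\|\cdot\|_{C^s}$ is the Hölder norm based on derivatives of order up to $\lceil s\rceil-1$. Nothing is assumed about the accuracy or smoothness of the low-fidelity simulators. We call $f$ *interior* if both inequalities are strict. We write $f^{(n)}\to f$ if every kernel converges in total variation, uniformly over records.

### 2.2 Posterior sampling

**Definition 1.** A *sampler* is a randomised algorithm that accesses $f$ only by simulation. At each step it may run the first simulator at any $\theta$, or extend any record it has already produced, as often as it wishes. It stops almost surely and returns $n$ points of $\Theta$. Its *error* is
$$e_n=\sup_{f\in\mathcal F}\mathrm{TV}\big(\text{distribution of the output under }f,\ \pi_f^{\otimes n}\big).$$
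We write $C_{\rm tot}$ for its total simulation cost and $N_{\rm hi}$ for its number of high-fidelity simulations.

Any probability statement about an analysis of $n$ independent posterior draws therefore holds for the sampler's output, to within $e_n$.

Ordinary rejection sampling draws $\theta$ from the prior, simulates, and accepts with probability $\omega$. It has $e_n=0$ and $\mathbf E N_{\rm hi}=n/Z$.

## 3 Multifidelity inference

The value of each simulator depends on how much uncertainty about $\omega$ it resolves. Define
$$\lambda_k=\mathbf E(\omega\mid x_k),\qquad \sigma_k^2=\mathrm{Var}(\lambda_k\mid x_{k-1}),\qquad \kappa(\theta)=\sum_{k=1}^K\mathbf E\big(\sqrt{c_k}\,\sigma_k\mid\theta\big). \tag{1}$$

### 3.1 Multifidelity weightings

**Definition 2.** A *design* consists of functions $g_k(y_1,\dots,y_k)\in[0,1]$ for $0\le k<K$, and functions $\alpha_k(y_1,\dots,y_{k-1})$ for $1\le k\le K$ that are bounded above and below by positive constants. Set $g_K=\omega$ and $\alpha_0=1$. Starting from $x_0=\theta$, give each record $x_{k-1}$ a number of independent extensions equal to $\alpha_k/\alpha_{k-1}$, rounded at random so as to preserve its mean. The resulting weighting is
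$$W=g_0+\sum_{k=1}^K\ \sum_{\text{records }x_k}\frac{g_k-g_{k-1}}{\alpha_k}. \tag{2}$$
Its expected cost is denoted $c_W(\theta)$, and we put $v_W(\theta)=\mathbf E((W-g_0)^2\mid\theta)$.

Each design uses boundedly many simulations and gives a bounded weighting. For $K=2$, $\alpha_1=1$ and $g_1=\omega_{\rm lo}$, Equation (2) is the weighting of Prescott, Warne and Baker (2021), with mean function $\alpha_2$. The next lemma uses the square-root allocation familiar from their work and from multilevel Monte Carlo (Giles, 2015).

**Lemma 3.** *Every design satisfies $\mathbf E(W\mid\theta)=L(\theta)$ under every model. There is a countable family $\mathcal W$ of designs such that, for every model and every $\theta$,*
$$\inf_{W\in\mathcal W}c_W(\theta)\,v_W(\theta)\le\kappa(\theta)^2 .$$

*Proof.* All expectations are conditional on $\theta$. By induction on $k$, the expected sum of a bounded function $\phi$ over the records $x_k$ is $\mathbf E(\alpha_k\phi)$, where the latter expectation refers to one pass through the hierarchy. Hence the mean of (2) telescopes to $L$, and $c_W=\sum_k\mathbf E(\alpha_kc_k)$.

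Fix $\theta$ and take $g_k=\lambda_k$. The terms of the double sum in (2) are then martingale differences, so $v_W=\sum_k\mathbf E(\sigma_k^2/\alpha_k)$. For any $\delta>0$, the choice $\alpha_k=(\sigma_k+\delta)/\sqrt{c_k}$ gives $v_W\le\kappa$ and $c_W\le\kappa+K\delta\sqrt{c_+}$.

Let $\mathcal W$ consist of the designs whose functions take finitely many rational values, on sets from fixed countable algebras generating the Borel sets. First approximate the $\alpha_k$ in probability by such functions, within a fixed compact subset of $(0,\infty)$. Both formulae above converge. Then fix the $\alpha_k$ and approximate $\lambda_0,\dots,\lambda_{K-1}$ in mean square. Since $W-g_0$ is a sum of boundedly many terms linear in the $g_k$, it also converges in mean square. ∎

Negative values cannot be avoided if we want more than one effective sample per high-fidelity simulation. The following observation is in the spirit of Jacob and Thiery (2015).

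**Proposition 4.** *Let $W\ge0$ be computed from simulations at $\theta$ and be unbiased for $L(\theta)$ under every model. If $L(\theta)>0$, then computing $W$ requires $\mathbf EN_{\rm hi}\ge(\mathbf EW)^2/\mathbf E(W^2)$.*

*Proof.* Replace $f_K$ by a simulator that always gives $\omega=0$. Under this model $W=0$ almost surely. The two models produce the same run until the first high-fidelity call, so under the original model $W=0$ almost surely on $\{N_{\rm hi}=0\}$. By Cauchy–Schwarz, $(\mathbf EW)^2\le\mathbf E(W^2)\,\mathbf P(N_{\rm hi}\ge1)$. ∎

### 3.2 Comparing performance

Our main result identifies
$$\mathcal C^\star(f)=\frac1Z\int_\Theta\frac{\kappa(\theta)^2}{L(\theta)}\,\mathrm d\theta \tag{3}$$
as the optimal cost of a posterior draw, and determines the accuracy at which it is available.

**Theorem 5.** *Write $\rho_n=n^{1/2-s/d}$.*

*(a) Suppose that $s>d/2$, and let $\varepsilon_n\to0$ with $\varepsilon_n/(\rho_n(\log n)^{s/d})\to\infty$. There is a sequence of samplers, requiring no knowledge of the model beyond the class $\mathcal F$, such that $e_n\le\varepsilon_n$ for all large $n$ and*
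$$\limsup_{n\to\infty}\frac{\mathbf E_{f^{(n)}}C_{\rm tot}}n\le\mathcal C^\star(f)$$
*whenever $f^{(n)}\to f$ in $\mathcal F$. In particular, this holds at every fixed $f\in\mathcal F$.*

*(b) Every sequence of samplers with $e_n\to0$ satisfies*
$$\liminf_{n\to\infty}\frac{\mathbf E_fC_{\rm tot}}n\ge\mathcal C^\star(f)$$
*at every interior $f$ for which $\kappa$ is continuous.*

*(c) Suppose that a sequence of samplers has $e_n=o(\min(1,\rho_n))$. For every interior $f$, there are models $f^{(n)}\to f$ in $\mathcal F$, with the same low-fidelity simulators as $f$, such that*
$$\liminf_{n\to\infty}\frac{\mathbf E_{f^{(n)}}N_{\rm hi}}n\ge\frac1Z .$$

Parts (a) and (b) show that (3) cannot be improved by any other use of the simulators, including sequential proposals and fitted surrogates. Part (c) applies to all exact samplers, and to all samplers with vanishing error when $s\le d/2$. In these cases rejection sampling already uses the least possible number of high-fidelity simulations, in every neighbourhood of $f$. This is so even if a low-fidelity model predicts $\omega$ perfectly under $f$.

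One could also allow direct, uncoupled calls to the high-fidelity model. Each can be imitated by a full pass through the hierarchy. Thus (c) is unchanged, and (b) loses at most the ratio between the costs of a full pass and a direct call.

To compare (3) with the usual performance measure, consider one posterior expectation $\bar G=\int G\pi_f$. For an importance distribution $q$, a local cost $c_W$ and a local variance $v_W$, the product of cost and asymptotic variance is
$$Z^{-2}\int qc_W\int(G-\bar G)^2v_W/q .$$
When $c_Wv_W=\kappa^2$, its infimum over $q$ is $\mathcal J_G=Z^{-2}(\int|G-\bar G|\kappa)^2$. By Cauchy–Schwarz, $\mathcal J_G\le\mathcal C^\star(f)\,\mathrm{Var}_{\pi_f}(G)$. Equality holds for $G=\pm\kappa/L$, with signs chosen to make $\bar G=0$. An independent draw therefore costs the same as one effective sample for the hardest target function, with the allocation tuned to that function.

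The proof of Theorem 5 is given in Appendix A. We next construct the sampler in part (a).

## 4 Multifidelity implementation

Sampling independently from an estimated posterior adds sampling noise to estimation noise, so the output is too variable. The conversion must add only the noise that is still missing. We achieve this by treating the weights as acceptance probabilities, whatever their signs.

### 4.1 Rejection with negative probabilities

If proposals are accepted independently with probabilities $w_i$, the number accepted has generating function $\prod_i(1+w_i(z-1))$. This polynomial is defined for all real $w_i$, and its coefficients still sum to one. For example, six weights of $1/2$ and one of $-1/10$ give the coefficients
$$\tfrac1{640}(11,\ 65,\ 159,\ 205,\ 145,\ 51,\ 5,\ -1).$$
We cannot carry out the seventh decision, but the total has almost a proper distribution. We show that this happens whenever the formal variance $\sum_iw_i(1-w_i)$ is a positive fraction of the number of weights.

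We need a version with $J$ categories. For $b,a_1,\dots,a_I\in\mathbb R^J$, define
$$F(z)=e^{b\cdot(z-\mathbf 1)}\prod_{i=1}^I\big(1+a_i\cdot(z-\mathbf 1)\big)=\sum_{\nu\in\mathbb N^J}p(\nu)z^\nu, \tag{4}$$
with formal mean and covariance
$$\mu=b+\sum_ia_i,\qquad \Sigma=\mathrm{diag}(\mu)-\sum_ia_ia_i^T .$$
Let $\tilde p$ be the probability distribution proportional to $\max(p,0)$ on the box $\{\nu:0\le\nu_j\le2\mu_j\text{ for all }j\}$. If the box contains no positive coefficient, let $\tilde p$ be the point mass at zero.

**Lemma 6.** *Fix $J$ and $A,\gamma>0$. There are constants $C,c,m_0>0$ such that, if $m\ge m_0$ and*
$$I\le Am,\qquad|b|\le Am,\qquad|a_i|\le A,\qquad\Sigma\succeq\gamma m\,\mathrm{Id},$$
*then $\|\tilde p-p\|_1\le Ce^{-cm}$.*

The proof, in Appendix A.1, is a saddle-point argument of the kind used for positivity of coefficients of large powers (De Angelis, 2003). It rests on the function
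$$Q(z)=\mu\cdot\mathrm{Re}(z-\mathbf 1)+\tfrac12\sum_i|a_i\cdot(z-\mathbf 1)|^2 .$$
We have $|1+x|^2\le\exp(2\,\mathrm{Re}\,x+|x|^2)$ for complex $x$, and $2\,\mathrm{Re}(z_j-1)=-|z_j-1|^2$ on the unit circle. Therefore
$$|F(z)|\le e^{Q(z)}\ \text{ for all }z,\qquad Q(z)=-\tfrac12(z-\mathbf 1)^*\Sigma(z-\mathbf 1)\ \text{ if all }|z_j|=1. \tag{5}$$
Thus the formal covariance controls $F$ on the whole unit torus.

When the number of proposals is Poisson, the formal counts have exactly a Poisson distribution on average, whatever the distribution of the weights.

**Proposition 7.** *Fix $J$ and $A,\gamma>0$. Let the $a_i$ be the points of a Poisson process, with $|a_i|\le A$ and $\mathbf EI\le Am$. Let $b$ be deterministic with $|b|\le Am$, and suppose that $\mathbf E\Sigma\succeq\gamma m\,\mathrm{Id}$. If $\nu$ is drawn from $\tilde p$, then its unconditional distribution is within $Ce^{-cm}$ in total variation of independent Poisson variables with means $\mathbf E\mu_j$. The constants depend only on $J,A,\gamma$.*

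*Proof.* We may assume that $m$ is large. The exponential formula for Poisson processes gives
$$\mathbf EF(z)=\exp\big(\mathbf E\mu\cdot(z-\mathbf 1)\big),\qquad\mathbf E|F(z)|^2=\exp\big(2\,\mathbf EQ(z)\big).$$
Since $\mathbf E\mu_j\ge\mathbf E\Sigma_{jj}>0$, the first identity shows that $\mathbf Ep$ is the required Poisson distribution. It suffices to bound $\mathbf E\|\tilde p-p\|_1$.

Let $E$ be the event that $I\le2Am$ and $\Sigma\succeq\frac12\gamma m\,\mathrm{Id}$. The variable $I-\mathbf EI$ and the entries of $\Sigma-\mathbf E\Sigma$ are centred compound Poisson variables, with bounded jumps and rate at most $Am$. Bernstein's inequality gives $\mathbf P(E^c)\le Ce^{-cm}$. On $E$ we apply Lemma 6.

On $E^c$ the signed distribution may be very large, so we bound its second moment. By (5), $\mathbf EQ\le0$ on the unit torus. The gradient of $\mathbf EQ$ is $O(m)$ on bounded sets, so $\mathbf E|F(z)|^2\le C$ when all $|z_j|=1+1/m$. Cauchy–Schwarz and Parseval's identity give
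$$\mathbf E\|p\|_1^2\le\sum_\nu(1+1/m)^{-2|\nu|_1}\ \mathbf E\sum_\nu p(\nu)^2(1+1/m)^{2|\nu|_1}\le Cm^J .$$
The contribution of $E^c$ is therefore at most $Cm^{J/2}\mathbf P(E^c)^{1/2}$, which is exponentially small. ∎

### 4.2 From weights to posterior draws

We divide $\Theta$ into cubes $D$ of side $h$, called *cells*, and write $u\in[0,1]^d$ for the rescaled coordinate within a cell. To use the full smoothness of $L$, we must reproduce its local polynomial approximation as a mixture of probability densities, without appreciably increasing the variance of the weights.

Let $\mathcal P$ be the space of polynomials of degree less than $s$ in each variable, and let $\Pi$ be the orthogonal projection onto $\mathcal P$ in $L^2([0,1]^d)$. Let $B_1,\dots,B_J$ be the tensor-product Bernstein polynomials of degree $R$, so that $J=(R+1)^d$. They sum to one, and each $JB_j$ is a product of beta densities.

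**Lemma 8.** *For every $\eta>0$ there are $R$ and $\chi=(\chi_1,\dots,\chi_J)\in\mathcal P^J$ such that, for all $\phi\in L^2$ and $\xi\in\mathbb R^J$,*
$$\int\chi_j=\frac1J,\qquad\sum_jJB_j\int\chi_j\phi=\Pi\phi,\qquad\int(\xi\cdot\chi)^2\le\Big(1+\frac\eta2\Big)\frac{|\xi|^2}J .$$

*Proof.* We use the Bernstein–Durrmeyer operator $M\phi=\sum_jJB_j\int B_j\phi$ (Derriennic, 1981), which is symmetric and fixes constants. In one dimension,
$$Mu^k=\mathbf E\,\frac{(X+1)\cdots(X+k)}{(R+2)\cdots(R+k+1)},\qquad X\sim\mathrm{Bin}(R,u).$$
This is a polynomial of degree at most $k$ that tends to $u^k$ as $R\to\infty$. Taking tensor products, $M$ preserves $\mathcal P$ and tends to the identity on it.

Choose $R$ so that $\|M^{-1}\|^2\le1+\eta/2$ on $\mathcal P$, and put $\chi_j=M^{-1}\Pi B_j$. Then $\int\chi_j\phi=\int B_jM^{-1}\Pi\phi$, which gives both identities. The inequality follows because $\Pi$ is a contraction and $(\sum_j\xi_jB_j)^2\le\sum_j\xi_j^2B_j$. ∎

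> **Algorithm 1. Signed rejection sampling.**
>
> **Require:** Weighting, $W$; offset function, $g(\theta)$; proposal intensity, $q(\theta)$; scale, $T$; cell side, $h$; margin, $\eta$.
>
> 1. Draw proposals $\theta_i$ from a Poisson process with intensity $Tq$.
> 2. Simulate $W_i$ independently at each $\theta_i$, and set $w_i=(W_i-g(\theta_i))/q(\theta_i)$.
> 3. For each cell $D$:
>    - set $a_i=w_i\chi(u_i)$ for the proposals in $D$, and $b=T\int_Dg\chi\,\mathrm d\theta$;
>    - compute $\tilde p$ from (4) and draw $\nu\sim\tilde p$;
>    - for each $j$, draw $\nu_j$ independent points of $D$ whose local coordinates have density $JB_j$.
>
> **Return** all the points drawn in step 3.

For a bounded function $v$, let $\mathrm{avg}_D(v)$ be its average over $D$, and define
$$[v]_D=\max_{P\in\mathcal P\setminus\{0\}}\frac{\int_DvP^2}{\int_DP^2}.$$
Clearly $[v]_D\le\sup_Dv$. Since all norms on $\mathcal P$ are equivalent,
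$$\big|[v]_D-[v']_D\big|\le C(s,d)\,\mathrm{avg}_D|v-v'|. \tag{6}$$

**Theorem 9.** *Let $f\in\mathcal F$, $A\ge1$ and $\eta\in(0,1)$. Let $W$ be any weighting with $\mathbf E(W\mid\theta)=L(\theta)$, and suppose that $|W|,|g|,q,1/q\le A$. Put $v=\mathbf E((W-g)^2\mid\theta)$, and assume that*
$$[v/q]_D\le(1-\eta)\min_DL\quad\text{for every cell }D. \tag{7}$$
*Then, for $h\le h_0$, the output of Algorithm 1 is within*
$$C\big(\sqrt T\,h^s+h^{-d}e^{-cTh^d}\big) \tag{8}$$
*in total variation of a Poisson process with intensity $TL$. The constants $C,c,h_0>0$ depend only on $A,\eta,s,d,H,\ell$.*

*Proof.* Fix a cell, and put $m=Th^d$ and $L_D=\min_DL$. The $a_i$ form a Poisson process of bounded vectors with $\mathbf EI\le Am$, and $|b|\le Cm$. By Lemma 8 and (7),
$$\mathbf E\mu_j=m\int L\chi_j\,\mathrm du\ge m\big(L_D/J-Ch^{\min(s,1)}\big),$$
$$\mathbf E\sum_i(a_i\cdot\xi)^2=m\int\frac vq(\xi\cdot\chi)^2\,\mathrm du\le m\Big(1-\frac\eta2\Big)\frac{L_D}J|\xi|^2 .$$
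For small $h$ it follows that $\mathbf E\Sigma\succeq(\eta\ell/4J)\,m\,\mathrm{Id}$. By Proposition 7, we may replace the counts in this cell by independent Poisson variables, with error $Ce^{-cm}$. The cells are independent, and summing these errors gives the second term of (8).

After the replacement, the points in the cell form a Poisson process with local intensity $\sum_j\mathbf E\mu_j\,JB_j=m\,\Pi L$. The full output therefore has intensity $TL_h$, where $L_h\ge0$ is the cellwise projection of $L$. Taylor's theorem gives $\int(L_h-L)^2\le Ch^{2s}$.

Poisson processes with intensities $TL_h$ and $TL$ have Hellinger affinity $\exp(-\frac T2\int(\sqrt{L_h}-\sqrt L)^2)$. Their squared total variation distance is thus at most
$$T\int(\sqrt{L_h}-\sqrt L)^2\le\frac T\ell\int(L_h-L)^2\le CTh^{2s}. \qquad ∎$$

Given their number, the points of a Poisson process with intensity $TL$ are independent posterior draws. Theorem 9 can therefore be applied to the output of an existing importance sampler.

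**Corollary 10.** *Let $s>d/2$ and $f\in\mathcal F$. Run a Poisson number, with mean $N$, of importance sampling iterations. Use a bounded unbiased weighting $W$ and an importance density $q_0$ bounded above and away from zero. Put $w=W/q_0$, and suppose that $\mathbf E(w^2\mid\theta)\le\beta\,\mathbf E(w\mid\theta)$ for a known $\beta$ and all $\theta$.*

*For any $\eta\in(0,1)$, the weights can be converted into a Poisson number of independent posterior draws, with mean $(1-\eta)NZ/\beta$, up to total variation error $O(\rho_N(\log N)^{s/d})$. If $q_0\propto\mathbf E(W^2\mid\theta)/L$, the mean can be taken to be*
$$(1-\eta)\,N\,\frac{(\mathbf Ew)^2}{\mathbf E(w^2)} .$$

*Proof.* Take $g=0$, $T=(1-\eta)N/\beta$ and $q=Nq_0/T$. Then $v/q\le(1-\eta)L$, so (7) holds with margin $\eta/2$ for small $h$. In (8), take $Th^d$ to be of the order of a sufficiently large multiple of $\log N$. For the stated $q_0$, the ratio $\mathbf E(w^2\mid\theta)/\mathbf E(w\mid\theta)$ is constant and equals $\mathbf E(w^2)/Z$, while $\mathbf Ew=Z$. ∎

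With this importance distribution, the effective sample size of Kong (1992) is realised as a number of independent draws, up to an arbitrarily small loss, even when the weights are signed.

### 4.3 Adaptive multifidelity sampling

The best design and proposal intensity depend on the unknown model. Algorithm 2 learns both from a pilot run in each cell. Let $\mathcal W_r$ contain the first $r$ designs in a fixed enumeration of $\mathcal W$. If $\mathbf e(u)$ is an orthonormal basis of $\mathcal P$, then $[v_W]_D$ is the largest eigenvalue of the mean of $(W-g_0)^2\mathbf e(u)\mathbf e(u)^T$, for $\theta$ uniform on $D$. We estimate it using the corresponding sample mean.

> **Algorithm 2. Adaptive multifidelity posterior sampling.**
>
> **Require:** Sample size, $n$; number of designs, $r\ge2$; cell side, $h$; pilot fraction, $\tau$; tolerance, $\delta$.
>
> 1. In each cell $D$, run each $W\in\mathcal W_r$ at $\lceil\tau nh^d\rceil$ independent uniform points.
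> 2. Form estimates $\hat c_{W,D}$ of $\mathrm{avg}_D(c_W)$ and $\hat v_{W,D}$ of $[v_W]_D$. Use the first design to form an estimate $\hat L_D$ of $\mathrm{avg}_D(L)$, clipped to $[\ell,1]$.
> 3. On each $D$, select the design minimising $\hat c_{W,D}\hat v_{W,D}$. Let $g$ be its constant $g_0$, and set
> $$q=\frac{\hat v_{W,D}+\delta}{(1-1/r)(\hat L_D-2\delta)} .$$
> 4. Run Algorithm 1 with fresh simulations, $\eta=1/r$ and $T=(1+1/r)\,n\big/\sum_Dh^d\hat L_D$.
>
> **Return** $n$ of the points, chosen uniformly without replacement and in random order. If there are fewer than $n$, return arbitrary points.

Every design is unbiased, so a poor selection affects only the cost. Accuracy requires the inequality (7), but no exact knowledge of a variance. The tuning parameters are chosen in Appendix A.2.

## 5 Example: Biochemical reaction network

Consider two-model ABC with constant costs $c_{\rm lo}$ and $c_{\rm hi}$. Let $\omega_{\rm lo}$ be the low-fidelity acceptance indicator, and measure disagreement by
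$$\Delta(\theta)=\mathbf P(\omega_{\rm lo}\ne\omega\mid\theta)/L(\theta).$$
We have $\sigma_1^2\le L$ and $\sigma_2^2\le\mathbf E((\omega-\omega_{\rm lo})^2\mid x_1)$. Jensen's inequality gives $\mathbf E(\sigma_2\mid\theta)\le\sqrt{L\Delta}$, and so
$$\mathcal C^\star(f)\le\frac{c_{\rm hi}}Z\int_\Theta\left(\sqrt{\frac{c_{\rm lo}}{c_{\rm hi}}}+\sqrt{\Delta(\theta)}\right)^2\mathrm d\theta. \tag{9}$$
The factor $c_{\rm hi}/Z$ is the cost per draw of rejection ABC. If the cost ratio and $\Delta$ are both at most $1/100$, the optimal cost is at most $4\%$ of this. As both tend to zero with $Z$ fixed, the number of high-fidelity simulations per draw tends to zero.

Prescott, Warne and Baker (2021) study the network $\mathrm S+\mathrm E\rightleftharpoons\mathrm C\to\mathrm P+\mathrm E$ with a coupled Michaelis–Menten approximation. Their three rate constants have a uniform prior on a compact box of positive values. A simulation is accepted when ten product-formation times lie in a Euclidean ball around the data.

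This event is determined by the trajectory on a bounded time interval. On that interval, the distribution at $\theta$ has density
$$\prod_{j=1}^3(\theta_j/\theta_j')^{N_j}\exp\big(-(\theta_j-\theta'_j)H_j\big)$$
with respect to the distribution at a fixed $\theta'$. Here $N_j$ counts firings of reaction $j$, and $H_j$ is its integrated propensity divided by its rate constant. The state space is finite, so $H_j$ is bounded and $N_j$ is dominated by a Poisson variable. Differentiation under the expectation shows that $L$ is infinitely differentiable. It is also positive, since alternating binding and conversion events can place the formation times arbitrarily near the data.

The model therefore lies in a class $\mathcal F$ for every $s$. By Theorem 5, the cost $\mathcal C^\star(f)$ is attainable with error smaller than any prescribed power of $1/n$. An exact sampler, in contrast, cannot guarantee any saving in high-fidelity simulations near this model.

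## 6 Discussion

Negative weights are necessary for the largest multifidelity savings, and they can be removed afterwards at no asymptotic simulation cost. The resulting cost per posterior draw is given by (3), and is optimal over all algorithms. Theorem 9 uses only the boundedness, mean and second moment of the weighting, so it also applies to other signed estimators of a smooth likelihood.

The results concern simulation cost in the limit of many draws. The constants deteriorate with the dimension and with $1/\ell$, and we make no claim about performance at moderate sample sizes. For fixed $A$ and $\eta$, and $Th^d$ of order $\log T$, direct expansion of (4) takes $O(T(\log T)^J)$ expected operations. The exponent $J$ can be large, and a practical implementation would need a faster way to draw from $\tilde p$.

Two theoretical questions remain. One is the cost within the logarithmic gap between parts (a) and (c) of Theorem 5. The other is the form of $\kappa$ when the low-fidelity models have no fixed order.

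## Appendix A Analytical results

### A.1 Lemma 6

*Proof.* All constants depend only on $J,A,\gamma$. Put $\Phi(t)=F(e^{t_1},\dots,e^{t_J})$. On a fixed complex neighbourhood of zero, each linear factor in (4) is within $1/2$ of one. There $\psi=m^{-1}\log\Phi$ is analytic, uniformly bounded, and real for real arguments. By Cauchy's estimates, its first three derivatives are uniformly bounded on a smaller neighbourhood. Direct differentiation gives
$$\psi(0)=0,\qquad\nabla\psi(0)=\mu/m,\qquad\nabla^2\psi(0)=\Sigma/m .$$

We claim that there is $r_0\in(0,1)$ such that, for real $|t|\le r_0$ and $\xi\in[-\pi,\pi]^J$,
$$\nabla^2\psi(t)\succeq\tfrac\gamma2\,\mathrm{Id},\qquad|\Phi(t+i\xi)|\le\Phi(t)\,e^{-\gamma m|\xi|^2/8}. \tag{10}$$
For a small enough $r_1$, Taylor's theorem gives both statements when $|t|,|\xi|\le r_1$. For the remaining $\xi$, use (5), the inequality $|e^{i\xi_j}-1|\ge2|\xi_j|/\pi$, and the uniform Lipschitz bounds on $Q/m$ and $\psi$. They give
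$$|\Phi(t+i\xi)|/\Phi(t)\le\exp\big(Cm|t|-\gamma m|\xi|^2/5\big).$$
Choosing $r_0\le r_1$ sufficiently small proves (10) for $|\xi|>r_1$ as well.

For every real $t$, Cauchy's formula reads
$$p(\nu)=\frac{e^{-t\cdot\nu}}{(2\pi)^J}\int_{[-\pi,\pi]^J}\Phi(t+i\xi)e^{-i\xi\cdot\nu}\,\mathrm d\xi. \tag{11}$$
Set $r_2=\gamma r_0/8$, and first suppose that $|\nu-\mu|\le r_2m$. The function $\psi(t)-t\cdot\nu/m$ vanishes at zero, and on $|t|=r_0$ it is at least $\gamma r_0^2/4-r_2r_0>0$. It therefore has an interior minimiser $t$, at which $\nabla\psi(t)=\nu/m$.

Use this $t$ in (11), divide the integrand by $\Phi(t)>0$, and substitute $\xi=x/\sqrt m$. By (10), the integrand is bounded in modulus by $e^{-\gamma|x|^2/8}$. On bounded sets it equals
$$\exp\big(-\tfrac12x^T\nabla^2\psi(t)x+O(|x|^3/\sqrt m)\big).$$
Its integral thus differs by $o(1)$, uniformly, from a Gaussian integral that is bounded away from zero. Hence $p(\nu)>0$ for $m\ge m_0$.

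Now suppose that $|\nu-\mu|>r_2m$. By (10) and (11),
$$|p(\nu)|\le e^{-t\cdot\nu}\Phi(t)\le\exp\big(-t\cdot(\nu-\mu)+Cm|t|^2\big).$$
Take $t$ in the direction of $\nu-\mu$, with a fixed length $r_3\le\min(r_0,r_2/(2C))$. Then $|p(\nu)|\le e^{-r_3|\nu-\mu|/2}$, and the sum over all such $\nu$ is at most $Ce^{-cm}$.

Since $\mu_j\ge\Sigma_{jj}\ge\gamma m$, the ball $|\nu-\mu|\le r_2m$ lies within the box defining $\tilde p$. Discarding the negative coefficients and those outside the box therefore changes $p$ by at most $Ce^{-cm}$ in $\ell^1$. As $\sum_\nu p(\nu)=F(\mathbf 1)=1$, normalisation at most doubles this change. ∎

### A.2 Theorem 5(a)

*Proof.* We first analyse Algorithm 2 for fixed $r$. Constants may depend on $r$ and on the tuning parameters $\tau,\delta$, but not on $n$ or the model in $\mathcal F$.

Let $A_r$ bound the cost of a run of any design in $\mathcal W_r$, and take $\tau=1/(2r^2A_r)$. The pilot then costs at most $n/r$ once $\tau nh^d\ge1$. Fix $\delta\le\ell/(4r)$, to be reduced below, and let $E$ be the event that every pilot estimate is within $\delta$ of its target. Hoeffding's inequality, applied to the scalar averages and the matrix entries, gives
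$$\mathbf P(E^c)\le Ch^{-d}e^{-cnh^d}.$$
For every pilot outcome, $q$ is bounded above and below by positive constants, and $n\le T\le2n/\ell$. On $E$ we also have
$$1+\frac1{2r}\le\frac{TZ}n\le1+\frac2r. \tag{12}$$

*Accuracy.* For small $h$, the likelihood varies by at most $\delta$ in each cell. On $E$, the selected design therefore satisfies
$$[v_W/q]_D\le(1-1/r)(\hat L_D-2\delta)\le(1-1/r)\min_DL .$$
Theorem 9 applies conditionally on the pilot. By (12), a Poisson process with intensity $TL$ has fewer than $n$ points with probability at most $e^{-cn}$.

Choose $h$, with $1/h$ an integer, so that $\beta\log n\le nh^d\le2\beta\log n$. For a sufficiently large constant $\beta$, all the exponential error terms are $O(\rho_n)$. Thus, for large $n$,
$$e_n\le C_r\,\rho_n(\log n)^{s/d}. \tag{13}$$

*Cost.* Given the pilot, step 4 has expected cost $T\sum_Dh^dq\,\mathrm{avg}_D(c_W)$. On $E$, the selection rule gives
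$$q\,\mathrm{avg}_D(c_W)\le\frac{V_{r,D}}{1-1/r}+C_r'\delta,\qquad V_{r,D}=\min_{W\in\mathcal W_r}\frac{\mathrm{avg}_D(c_W)\,[v_W]_D}{\mathrm{avg}_D(L)},$$
where $C_r'$ does not depend on $\delta$. We fix $\delta$, before choosing $\beta$, so that $2C_r'\delta/\ell\le1/r$. The event $E^c$ contributes $o(n)$ to the expected cost. Hence, for large $n$ and uniformly over $\mathcal F$,
$$\frac{\mathbf EC_{\rm tot}}n\le\frac{1+2/r}{1-1/r}\cdot\frac1Z\sum_Dh^dV_{r,D}+\frac3r. \tag{14}$$

*Letting $r$ grow.* Choose an increasing sequence $n_r$ such that, for $n\ge n_r$, (13) and (14) hold, the bound in (13) is at most $\varepsilon_n$, and $h\le1/r$. Use $r$ designs when $n_r\le n<n_{r+1}$. This choice does not depend on the model.

Let $f^{(n)}\to f$ and fix $r'$. Each design in $\mathcal W_{r'}$ uses boundedly many simulations. Its functions $c_W$ and $v_W$ under $f^{(n)}$ therefore converge uniformly to those under $f$, as does $L$. By (6) and the Lebesgue differentiation theorem, the value of $V_{r',D}$ on the cell containing $\theta$ tends to
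$$\min_{W\in\mathcal W_{r'}}c_W(\theta)v_W(\theta)/L(\theta)$$
for almost every $\theta$. These values are bounded, and $V_{r,D}\le V_{r',D}$ once $r\ge r'$. Dominated convergence in (14) gives
$$\limsup_n\frac{\mathbf E_{f^{(n)}}C_{\rm tot}}n\le\frac1Z\int\min_{W\in\mathcal W_{r'}}\frac{c_Wv_W}L .$$
Let $r'\to\infty$ and apply Lemma 3. ∎

### A.3 Theorem 5(b)

*Proof.* We construct a perturbation of $f$ about which every simulation gives a bounded amount of information per unit cost. We may assume that $\mathcal C^\star(f)>0$.

Since $\kappa$ is continuous, we can choose $\epsilon>0$ and a smooth function $\phi$ such that
$$\int\phi=0,\qquad|\phi|\le\max(\kappa-2\epsilon,0),$$
and such that $V=\int\phi^2/(LZ)$ is positive and as close to $\mathcal C^\star(f)$ as we wish. To do so, take a smooth non-negative approximation to $\kappa$ satisfying the inequality. Multiply it by a smooth function that passes from $-1$ to $1$ across a thin slab, positioned to make the integral zero.

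Put $\delta=\epsilon/(K\sqrt{c_+})$ and
$$U_k=\frac{\sqrt{c_k}\,(\lambda_k-\lambda_{k-1})}{\sigma_k+\delta}.$$
These functions are bounded, with $\mathbf E(U_k\mid x_{k-1})=0$ and $\mathbf E(U_k^2\mid x_{k-1})\le c_k$. For small $\tau$, the kernels $(1+\tau U_k)f_k$ define a model with likelihood
$$L^\tau=\mathbf E\Big(\omega\prod_k(1+\tau U_k)\ \Big|\ \theta\Big).$$
This is a polynomial in $\tau$ with uniformly bounded coefficients. Its linear coefficient is
$$\sum_k\mathbf E\Big(\frac{\sqrt{c_k}\,\sigma_k^2}{\sigma_k+\delta}\ \Big|\ \theta\Big)\ge\kappa-\epsilon,$$
which is at least $|\phi|+\epsilon$ wherever $\phi\ne0$.

For all small $t>0$ and all such $\theta$, the map $\tau\mapsto L^\tau(\theta)$ is therefore strictly increasing on $[-t,t]$ and takes the value $L(\theta)+t\phi(\theta)$ there. Let $\tau(\theta)$ be the unique solution, which is measurable in $\theta$, and put $\tau(\theta)=0$ where $\phi=0$. The resulting model $f^t$ has likelihood exactly $L+t\phi$. It has the same $Z$ as $f$, and belongs to $\mathcal F$ for small $t$ because $f$ is interior.

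The Kullback–Leibler divergence for one simulation, from any record, is
$$-\mathbf E\big(\log(1+\tau U_k)\mid x_{k-1}\big)\le\tfrac12t^2(1+Ct)\,c_k(x_{k-1}).$$
Take $t=n^{-1/2}$, and let $P_n$ and $P_n'$ be the distributions of the sampler's output under $f$ and $f^t$. The chain rule for relative entropy and the data-processing inequality give
$$\mathrm{KL}(P_n\|P_n')\le(1+o(1))\frac{\mathbf E_fC_{\rm tot}}{2n}. \tag{15}$$

Consider the statistic $n^{-1/2}\sum_i\phi(\theta_i)/L(\theta_i)$ of the output. For independent posterior draws, the central limit theorem gives the limits $\mathcal N(0,V)$ under $f$ and $\mathcal N(V,V)$ under $f^t$. Since $e_n\to0$, the same limits hold under $P_n$ and $P_n'$.

Relative entropy is jointly lower semicontinuous under weak convergence (Dupuis and Ellis, 1997, Lemma 1.4.3). Applying data processing again, $\liminf\mathrm{KL}(P_n\|P_n')\ge V/2$. Together with (15), this gives $\liminf\mathbf E_fC_{\rm tot}/n\ge V$. Finally, let $V$ approach $\mathcal C^\star(f)$. ∎

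### A.4 Theorem 5(c)

*Proof.* We hide a random sign in each cell of a very fine grid. Posterior draws are slightly correlated with these signs, and we show that reproducing the correlation takes $n/Z$ high-fidelity simulations.

Choose $\gamma_n\in(0,1]$ tending to zero so slowly that $e_n=o(\gamma_n\min(1,\rho_n))$. Put
$$t=\gamma_nn^{-1/2}\min(1,\rho_n),\qquad h^{-1}=\lceil n^{1/d}\gamma_n^{-1/(2s)}\rceil .$$
Then
$$t\sqrt n\to0,\qquad e_n=o(t\sqrt n),\qquad nh^d\to0,\qquad th^{-s}\to0. \tag{16}$$

Fix a smooth function with values in $[0,1]$, compact support in $(0,1)^d$, and integral $\beta$. Let $\varphi$ consist of a rescaled copy of it in every cell. Give each cell an independent fair sign $\zeta_D$, and write $\zeta(\theta)$ for the sign of the cell containing $\theta$.

Define $f^\zeta$ as follows. Independently with probability $t\varphi(\theta)$, each high-fidelity output is overwritten by a fixed output of weight $(1+\zeta(\theta))/2$. The likelihood becomes
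$$L_\zeta=\bar L+\tfrac12t\varphi\zeta,\qquad\bar L=L+t\varphi(\tfrac12-L).$$
Since $\|L_\zeta-L\|_{C^s}\le Cth^{-s}$, all these models lie in $\mathcal F$ for large $n$. Their kernels are within $t$ of those of $f$ in total variation.

Given $n$ points, let
$$S=n^{-1/2}\sum_{D\text{ containing a point}}\zeta_D .$$
Fix $\Lambda>2$ and let $\Gamma(x)=\max(-\Lambda,\min(x,\Lambda))$. This function is odd, non-decreasing and $1$-Lipschitz. We bound the mean of $\Gamma(S)$, averaged over the signs, first for the sampler and then for independent posterior draws.

*The sampler.* We may postpone drawing $\zeta_D$ until the first overwritten call in $D$, at which point we say that $D$ is revealed. The expected number of revealed cells is at most $t\,\mathbf EN_{\rm hi}$. Each sign is fair when it is drawn, so the number $N_+$ of cells revealed to be positive satisfies $\mathbf EN_+\le t\,\mathbf EN_{\rm hi}/2$.

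Condition on the entire run, including which calls were overwritten. The unrevealed signs remain independent and fair, so their contribution $S'$ to $S$ is symmetric. Since $S\le S'+N_+/\sqrt n$,
$$\mathbf E_{\rm sampler}\Gamma(S)\le\frac{t\,\mathbf EN_{\rm hi}}{2\sqrt n}. \tag{17}$$

*Independent draws.* Write $Z_\zeta=\int L_\zeta$, $\bar Z=\int\bar L$ and $\bar\pi=\bar L/\bar Z$. Let $\bar{\mathbf E}$ denote expectation when the points are independent draws from $\bar\pi$, independently of the signs. The posterior under $f^\zeta$ is $(1+\varrho)\bar\pi$, where
$$\int\varrho\,\bar\pi=0,\qquad|\varrho|\le Ct,\qquad\varrho=\frac{t\varphi\zeta}{2\bar L}+O(|Z_\zeta-\bar Z|).$$
Given the signs, the terms in the expansion of $\prod_i(1+\varrho(\theta_i))$ are orthogonal. The terms of degree at least two therefore have total mean square at most
$$(1+C^2t^2)^n-1-nC^2t^2=O(n^2t^4).$$
Also, $Z_\zeta-\bar Z=\frac12t\beta h^d\sum_D\zeta_D$ has mean absolute value at most $th^{d/2}$, and $\bar{\mathbf E}\Gamma(S)=0$ by symmetry. It follows that
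$$\mathbf E_{\rm indep}\Gamma(S)=\sum_{i=1}^n\bar{\mathbf E}\left[\Gamma(S)\zeta(\theta_i)\frac{t\varphi(\theta_i)}{2\bar L(\theta_i)}\right]+O(nt^2+nth^{d/2}).$$
By (16), the remainder is $o(t\sqrt n)$.

Condition on the points, and write $S=S_i+\zeta(\theta_i)/\sqrt n$. The variable $S_i$ is independent of $\zeta(\theta_i)$, with mean zero and variance at most one. By Chebyshev's inequality, the conditional mean of $\Gamma(S)\zeta(\theta_i)$ is
$$\tfrac12\,\mathbf E\big[\Gamma(S_i+n^{-1/2})-\Gamma(S_i-n^{-1/2})\big]\ge\frac{\mathbf P(|S_i|\le\Lambda-1)}{\sqrt n}\ge\frac{1-(\Lambda-1)^{-2}}{\sqrt n}.$$
As $\bar{\mathbf E}[\varphi(\theta_i)/\bar L(\theta_i)]=\beta/\bar Z$ and $\bar Z\to Z$, we obtain
$$\mathbf E_{\rm indep}\Gamma(S)\ge\frac{t\sqrt n}2\left(\frac{\beta\,(1-(\Lambda-1)^{-2})}Z-o(1)\right). \tag{18}$$

*Comparison.* The left-hand sides of (17) and (18) differ by at most $2\Lambda e_n=o(t\sqrt n)$. Hence
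$$\frac{\mathbf EN_{\rm hi}}n\ge\frac{\beta\,(1-(\Lambda-1)^{-2})}Z-o(1).$$
For each $n$, some choice of signs gives an expected count at least as large as this average. Letting $\beta\to1$ and $\Lambda\to\infty$ sufficiently slowly produces the required sequence $f^{(n)}$. ∎
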